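# Optimal Transport Costs Can Be Estimated with Adaptation to Both Lower Complexity and Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hundrieser, Staudt and Munk proved that the empirical optimal transport cost converges at rate $n^{-1/k}$ if the dual potentials on one of the two spaces have uniform metric entropy of order $\varepsilon^{-k}$, $k>2$. They asked how far this *lower complexity adaptation* extends to estimators that use smoothness of the measures. Under the same entropy condition, we turn any pilot estimates of the measures with total variation error $\tau$ into an estimator of the cost with error $n^{-1/2}+n^{-1/k}\tau^{1-2/k}$. Their theorem is the case of empirical pilots, and the new bound is minimax optimal up to a squared logarithm. For $s$-smooth densities in dimensions $4<d\le D$ and a non-degenerate $C^2$ cost, a second estimator improves their rate $n^{-2/d}$ to $n^{-(s+2)/(2s+d)}$, whatever the larger dimension $D$. Without non-degeneracy, no exponent above $2/d$ is attainable for all $D$.

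## 1 Introduction

Optimal transport (OT) compares two distributions through the cheapest way of rearranging one into the other (Villani, 2009). For probability measures $\mu,\nu$ on Polish spaces $\mathcal X,\mathcal Y$ and a continuous cost $c\colon\mathcal X\times\mathcal Y\to[0,1]$, the OT cost is
$$T_c(\mu,\nu)=\inf_{\pi}\int c\,d\pi ,$$
where $\pi$ runs over the couplings of $\mu$ and $\nu$. We study its estimation from i.i.d. samples $X_1,\dots,X_n\sim\mu$ and $Y_1,\dots,Y_n\sim\nu$, with empirical measures $\hat\mu_n,\hat\nu_n$.

The analysis of the empirical cost $T_c(\hat\mu_n,\hat\nu_n)$ goes back to Dudley (1969). For different measures on a common Euclidean space, sharp rates were obtained by Chizat et al. (2020) and Manole and Niles-Weed (2024). Hundrieser, Staudt and Munk (2022), cited below as HSM, found that only the simpler of the two spaces matters. They called this *lower complexity adaptation* (LCA). Their main result, Theorem 2.2, assumes that the dual potentials on $\mathcal X$ have uniform metric entropy $O(\varepsilon^{-k})$, and concludes that
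$$\mathbb E\,|T_c(\hat\mu_n,\hat\nu_n)-T_c(\mu,\nu)|\lesssim\begin{cases}n^{-1/2},&k<2,\\ n^{-1/2}\log n,&k=2,\\ n^{-1/k},&k>2.\end{cases}\tag{1.1}$$
For a $C^2$ cost and $\dim\mathcal X=d>4$, the rate is $n^{-2/d}$.

LCA has since been extended to unbounded costs (Staudt and Hundrieser, 2023) and to regularized OT (Groppe and Hundrieser, 2023; Stromme, 2023; González-Sanz et al., 2026). Kato and Wang (2026) determined how the rates for Wasserstein distances depend on the separation of the measures. These works use empirical measures, and smoothness does not in general speed up the empirical cost. Already for the quadratic cost and the uniform laws on $[0,1]^d\times\{0\}$ and $[0,1]^D$, its bias is of order $n^{-2/d}$ (cf. HSM, Proposition 2.3 and Example 3.10).

A separate line of work does exploit $s$-smooth densities (Liang, 2019; Uppal et al., 2019; Deb et al., 2021; Niles-Weed and Berthet, 2022; Divol, 2022). On a common $D$-dimensional domain, Manole et al. (2024) estimate the quadratic cost at rate $n^{-2(s+1)/(2s+D)}\vee n^{-1/2}$, for densities bounded below and regular potentials. In these results each estimated measure enters with its own dimension, so they are weaker than (1.1) when $D$ is much larger than $d$. HSM end their paper by asking to what extent such estimators can obey LCA. To our knowledge, the question has remained open.

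**Example.** Let $\mu$ have an $s$-Hölder density on a known smooth closed submanifold of $\mathbb R^D$ of dimension $d>4$, and let $\nu$ have an $s$-Hölder density on $[0,1]^D$. We show that $W_2^2(\mu,\nu)$ can be estimated at rate
$$n^{-(s+2)/(2s+d)}.\tag{1.2}$$
For $d=8$, $D=100$ and $s=4$, this exponent is $3/8$. The exponent in (1.1) is $1/4$, and $2(s+1)/(2s+D)$ is below $1/10$. Since the manifold is curved, the problem cannot be reduced to dimension $d$ by an orthogonal projection.

Our first result strengthens (1.1) in its full generality. Put
$$\rho_k(n,\tau)=\begin{cases}n^{-1/2},&k<2,\\ n^{-1/2}\log(e+n\tau^2),&k=2,\\ n^{-1/2}+n^{-1/k}\tau^{1-2/k},&k>2.\end{cases}$$
Given any pilot estimates of $\mu$ and $\nu$ with mean total variation error $\tau$, we correct the empirical cost so that its error becomes $O(\rho_k(n,\tau))$, without knowing $\tau$ (Theorem 2.1). For empirical pilots the correction vanishes, and we recover (1.1). For $k>2$, any consistent pilot gives a strictly faster rate.

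The pilot error still depends on the larger dimension $D$. Our second result removes this dependence. We maximize a dual problem in one pass through the data, smoothing each observation as it arrives. Only the image of each smoothed observation in a $d$-dimensional space then has to be controlled (Theorem 2.2). This yields (1.2) for all non-degenerate $C^2$ costs, with no lower bounds on the densities and no regularity assumption on the potentials (Theorem 3.2).

Section 2 contains the two general theorems. Section 3 applies them and gives minimax lower bounds, which also show that non-degeneracy cannot be dropped. Section 4 discusses limitations. Two longer proofs are deferred to the appendices.

## 2 Lower Complexity Adaptation with Smoothing

For a finite signed measure $\xi$, we write $\xi f=\int f\,d\xi$ and denote the total mass of $|\xi|$ by $\|\xi\|$.

### 2.1 Duality and Chaining

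Let $f^c(y)=\inf_x\{c(x,y)-f(x)\}$, and define the transform of a function on $\mathcal Y$ symmetrically. Let $\mathcal F_c$ consist of all $f$ with $f=f^{cc}$ and $\|f\|_\infty,\|f^c\|_\infty\le1$. We use two facts from HSM, Section 2.1:
$$T_c(\mu,\nu)=\max_{f\in\mathcal F_c}\ \mu f+\nu f^c,\qquad \|f^c-g^c\|_\infty\le\|f-g\|_\infty.\tag{2.1}$$
The second is the source of LCA in their work, and it has the same role here. We write $\mathcal N$ for covering numbers.

**Assumption (E).** The given class $\mathcal F\subseteq\mathcal F_c$ contains a maximizer in (2.1), and $\log\mathcal N(\varepsilon,\mathcal F,\|\cdot\|_\infty)\le K\varepsilon^{-k}$ for $0<\varepsilon\le\varepsilon_0$, where $k,K>0$ and $\varepsilon_0\in(0,1]$.

For $\mathcal F=\mathcal F_c$, this is exactly the hypothesis of (1.1).

Under (E), there are maps $\pi_j\colon\mathcal F\to\mathcal F$, $j\ge0$, with $\|f-\pi_jf\|_\infty\le2^{-j}$ and at most $\exp(K(2/\varepsilon_0)^k2^{jk})$ values. Let $U$ send $\mathcal F$ to functions bounded by $B\ge1$, without increasing uniform distances. Its *links* are
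$$\Delta_0^Uf=U(\pi_0f),\qquad \Delta^U_jf=U(\pi_jf)-U(\pi_{j-1}f)\quad(j\ge1).$$
They sum uniformly to $U(f)$. Set
$$\varepsilon_j=3B2^{-j},\qquad H_j=\big(1+2K(2/\varepsilon_0)^k\big)2^{jk}.$$
The $j$-th link is bounded by $\varepsilon_j$. It depends on $f$ only through $(\pi_jf,\pi_{j-1}f)$, or through $\pi_0f$ if $j=0$, and this takes at most $e^{H_j}$ values.

For $\tau\ge0$, let $m$ be the least non-negative integer with $2^{mk}\ge n\tau^2$. Then $2^{-m}\tau\le n^{-1/2}2^{m(k/2-1)}$, and summing a geometric series gives
$$n^{-1/2}\sum_{j=0}^m\varepsilon_j\sqrt{H_j}+2^{-m}\tau\ \lesssim\ n^{-1/2}\sum_{j=0}^m2^{j(k/2-1)}\ \lesssim\ \rho_k(n,\tau).\tag{2.2}$$

### 2.2 LCA: Pilot Estimators

Let $\tilde\mu,\tilde\nu$ be random finite signed measures, called *pilots*. Write $\Delta_j$ and $\Delta_j^c$ for the links of $f\mapsto f$ and $f\mapsto f^c$, with $B=1$, and put
$$\Theta_j(f)=\mu(\Delta_jf)+\nu(\Delta^c_jf).$$
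Define $\hat\Theta_j$ in the same way from the empirical measures, and $\tilde\Theta_j$ from the pilots.

At each level, we follow the pilots as far as the data permit. Let $t_j=\varepsilon_j\sqrt{8H_j/n}$, and let $\check\Theta_j(f)$ be the point of $[\hat\Theta_j(f)-t_j,\hat\Theta_j(f)+t_j]$ closest to $\tilde\Theta_j(f)$. This is a limited translation rule in the spirit of Efron and Morris (1971). The estimator is
$$\check T_n=\sup_{f\in\mathcal F}\sum_{j\ge0}\check\Theta_j(f).$$
Since $\check\Theta_j$ lies between $\hat\Theta_j$ and $\tilde\Theta_j$, the series converges uniformly in $f$. Thus $\check T_n$ is a limit of finite maxima, and is measurable.

**Theorem 2.1 (General LCA with pilots).** *Assume (E), and let $\mathbb E[\|\tilde\mu-\mu\|+\|\tilde\nu-\nu\|]\le\tau$. Then*
$$\mathbb E\,|\check T_n-T_c(\mu,\nu)|\lesssim\rho_k(n,\tau),$$
*with a constant depending only on $k,K,\varepsilon_0$. The two samples and the pilots may depend on each other arbitrarily. The bound also holds if $\hat\mu_n$ is replaced by $\mu$, or $\hat\nu_n$ by $\nu$.*

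For $\mathcal F=\mathcal F_c$ and $(\tilde\mu,\tilde\nu)=(\hat\mu_n,\hat\nu_n)$, we have $\check T_n=T_c(\hat\mu_n,\hat\nu_n)$ and may take $\tau=4$. This gives (1.1), and its one-sample versions follow likewise.

*Proof.* Projection onto an interval of length $2t_j$ is a contraction whose range has diameter $2t_j$. Comparing the projections of $\tilde\Theta_j(f)$ and $\Theta_j(f)$ gives
$$|\check\Theta_j-\Theta_j|\le\min\{|\tilde\Theta_j-\Theta_j|,\,2t_j\}+\big(|\hat\Theta_j-\Theta_j|-t_j\big)_+ .$$
The supremum over $f$ of the first term has mean at most $\min\{\varepsilon_j\tau,2t_j\}$.

For the second term, Hoeffding's inequality applied to each sample gives
$$\mathbb P\big(|\hat\Theta_j(f)-\Theta_j(f)|>t\big)\le4\exp\big(-nt^2/(8\varepsilon_j^2)\big).$$
By a union bound and $(t_j+v)^2\ge t_j^2+v^2$,
$$\mathbb E\sup_f\big(|\hat\Theta_j-\Theta_j|-t_j\big)_+\le4\int_0^\infty e^{H_j-n(t_j+v)^2/(8\varepsilon_j^2)}\,dv\le4\varepsilon_j\sqrt{2\pi/n}.$$
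By (2.1) and (E), $T_c(\mu,\nu)=\sup_{f\in\mathcal F}\sum_j\Theta_j(f)$. Hence
$$\mathbb E\,|\check T_n-T_c(\mu,\nu)|\lesssim n^{-1/2}+\sum_{j\le m}t_j+\tau\sum_{j>m}\varepsilon_j,$$
and (2.2) applies. If one measure is known, its deviation terms vanish. ∎

### 2.3 LCA: Smoothed Observations

A pilot has to be accurate on all of $\mathcal Y$. One step of a dual ascent needs much less, namely the image of $\nu$ under a single map. To use this, we allow the dual variable to live on an auxiliary space. It can be read as a price on an intermediate market, as in Carlier and Ekeland (2010).

A *price system* for $\mathcal F$ consists of the following objects:

- a probability space $(\mathcal Z,\lambda)$;
- a map $U$ from $\mathcal F$ to measurable functions on $\mathcal Z$ that does not increase uniform distances;
- for each $u$ in the convex hull $\mathcal U$ of $U(\mathcal F)$, functions $\varphi_u$ on $\mathcal X$ and $\psi_u$ on $\mathcal Y$, and maps $S_u\colon\mathcal X\to\mathcal Z$ and $R_u\colon\mathcal Y\to\mathcal Z$.

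For all $u,v\in\mathcal U$ and $f\in\mathcal F$, we require

- **(P1)** $|u|,|\varphi_u|,|\psi_u|\le B$ and $\varphi_u(x)+\psi_u(y)\le c(x,y)$;
- **(P2)** $\varphi_{U(f)}\ge f$ and $\psi_{U(f)}\ge f^c$;
- **(P3)** $\varphi_v\le\varphi_u+(v-u)\circ S_u$ and $\psi_v\le\psi_u-(v-u)\circ R_u$.

When $u$ runs over the mixtures of finitely many fixed functions, $\varphi_u,\psi_u,S_u,R_u$ must be jointly measurable in the weights and the space variable.

A *smoother* is a signed kernel $\kappa$ from a space to itself with $\sup_x\|\kappa(x,\cdot)\|<\infty$. We write $\mu\kappa=\int\kappa(x,\cdot)\,d\mu(x)$.

**Theorem 2.2 (General LCA with smoothers).** *Assume (E), fix a price system, and let the pairs $(X_t,Y_t)$ be i.i.d. Suppose that the smoothers $\kappa_{\mathcal X},\kappa_{\mathcal Y}$ and the number $\tau>0$ satisfy:*

*(a) $\|\mu\kappa_{\mathcal X}-\mu\|+\|\nu\kappa_{\mathcal Y}-\nu\|\le\tau$;*

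*(b) for all $u\in\mathcal U$, $x$ and $y$, the measures $(S_u)_\#\kappa_{\mathcal X}(x,\cdot)$ and $(R_u)_\#\kappa_{\mathcal Y}(y,\cdot)$ have $\lambda$-densities of $L^2(\lambda)$-norm at most $\sqrt n\,\tau$.*

*Then there is an estimator $\bar T_n$, built from $\mathcal F$, the price system, the smoothers and $\tau$, such that*
$$\mathbb E\,|\bar T_n-T_c(\mu,\nu)|\lesssim\rho_k(n,\tau).$$
*The constant depends only on $k,K,\varepsilon_0,B$.*

Stochastic dual ascent for OT was developed by Genevay et al. (2016). We use the follow-the-regularized-leader scheme (see Shalev-Shwartz, 2012) with one regularizer per level of the chain; for chaining in online learning, compare Gaillard and Gerchinovitz (2015). The coarse levels are updated with raw observations and the remainder with smoothed ones. The smoothing bias therefore acts only on functions of size $2^{-m}$.

*Proof.* *Step 1: The estimator.* Take $m$ as in (2.2) and a finite $n^{-1/2}$-net $V\subseteq\mathcal F$. For a probability vector $w$ on $V$, let $w^j$ be the law of $\Delta_j^Uf$ under $w$, and put
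$$u_w=\sum_{f\in V}w(f)U(f),\qquad r_w=\sum_{f\in V}w(f)\big(U(f)-U(\pi_mf)\big).$$
Then $\|r_w\|_\infty\le2^{-m}$ and $u_w-r_w=\sum_{j\le m}\sum_g w^j(g)\,g$. With $\operatorname{Ent}$ denoting Shannon entropy, define
$$\Omega(w)=\sum_{j\le m}\gamma_j\big(H_j-\operatorname{Ent}(w^j)\big)+\frac\gamma2\|r_w\|_{L^2(\lambda)}^2,\qquad \gamma_j=\varepsilon_j\sqrt{n/H_j},\quad\gamma=2^mn\tau .$$
This function is continuous, convex and non-negative.

Recursively, let $w_t$ maximize $\Phi_{t-1}=\sum_{i<t}G_i-\Omega$. We take the maximizer of least Euclidean norm, which is a measurable choice. With $u_t=u_{w_t}$, the linear function $G_t$ is given by
$$G_t(w)=\xi_t(u_w-r_w)+\zeta_t(r_w),$$
$$\xi_t=\delta_{S_{u_t}(X_t)}-\delta_{R_{u_t}(Y_t)},\qquad \zeta_t=(S_{u_t})_\#\kappa_{\mathcal X}(X_t,\cdot)-(R_{u_t})_\#\kappa_{\mathcal Y}(Y_t,\cdot).$$
Thus $w_t$ depends only on the first $t-1$ pairs. The estimator is
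$$\bar T_n=\frac1n\sum_{t=1}^n\big(\varphi_{u_t}(X_t)+\psi_{u_t}(Y_t)\big).$$

*Step 2: A pathwise bound.* Put $a_j=\|w^j_{t+1}-w^j_t\|_1$ and $a=\|r_{w_{t+1}}-r_{w_t}\|_{L^2(\lambda)}$. By (b),
$$G_t(w_{t+1})-G_t(w_t)\le\sum_{j\le m}2\varepsilon_ja_j+2\sqrt n\,\tau a .$$
Negative entropy is $1$-strongly convex for the $\ell^1$-norm, by Pinsker's inequality. Since $w_t$ maximizes $\Phi_{t-1}$,
$$\Phi_{t-1}(w_{t+1})-\Phi_{t-1}(w_t)\le-\sum_{j\le m}\frac{\gamma_j}2a_j^2-\frac\gamma2a^2 .$$
Adding these inequalities and maximizing over $a_j$ and $a$ gives
$$\Phi_t(w_{t+1})-\Phi_{t-1}(w_t)\le G_t(w_t)+\sum_{j\le m}\frac{2\varepsilon_j^2}{\gamma_j}+\frac{2n\tau^2}\gamma .$$
We sum over $t$ and use $\Phi_0\le0$, $\Phi_n(w_{n+1})\ge\Phi_n(w)$ and $\Omega(w)\le\sum_{j\le m}\gamma_jH_j+\gamma4^{-m}/2$. For every $w$, this yields
$$\frac1n\sum_{t=1}^n\big(G_t(w)-G_t(w_t)\big)\le3\sum_{j\le m}\varepsilon_j\sqrt{H_j/n}+\tfrac52\,2^{-m}\tau.\tag{2.3}$$

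*Step 3: Expectations.* Write $T=T_c(\mu,\nu)$ and $J(u)=\mu\varphi_u+\nu\psi_u$. By (P1), $J\le T$ on $\mathcal U$. Let $w^*$ be the point mass at an element of $V$ within $n^{-1/2}$ of a maximizer in (2.1). By (P2), $J(u_{w^*})\ge T-2n^{-1/2}$.

Put $\bar\xi_t=(S_{u_t})_\#\mu-(R_{u_t})_\#\nu$. Integrating (P3) gives
$$J(u_{w^*})-J(u_t)\le\bar\xi_t(u_{w^*}-u_t).$$
Given the first $t-1$ pairs, $\xi_t$ has mean $\bar\xi_t$. By (a), the conditional mean of $\zeta_t$ is within $\tau$ of $\bar\xi_t$ in total variation. So for $w\in\{w^*,w_t\}$, the conditional mean of $G_t(w)$ differs from $\bar\xi_t(u_w)$ by at most $2^{-m}\tau$. With (2.3) and (2.2), we obtain
$$\mathbb E\Big|T-\frac1n\sum_tJ(u_t)\Big|=\mathbb E\Big[T-\frac1n\sum_tJ(u_t)\Big]\lesssim\rho_k(n,\tau).$$
Finally, $\bar T_n-\frac1n\sum_tJ(u_t)$ is an average of martingale differences of variance at most $4B^2$. Its mean absolute value is at most $2Bn^{-1/2}$. ∎

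**Remark 2.3 (Tuning).** Even if (a) and (b) fail, $\bar T_n-T$ is bounded above by the last martingale average. We may therefore run $M$ choices of smoothers and of $\tau$ on the same data and report the largest value. By the Azuma–Hoeffding inequality, its risk exceeds that of the best run by $O(\sqrt{\log(2M)/n})$.

## 3 Applications and Examples

From now on, $\mathcal X=\{1,\dots,I\}\times[0,1]^d$, and $\mathcal Y$ is a finite disjoint union of copies of $[0,1]^D$, with $d\le D$. We write $c_i(x,y)=c((i,x),y)$. All cubes are axis-parallel. Example 3.3 reduces manifolds to this setting. Constants may depend on the dimensions, the numbers of cubes and the parameters in the assumptions, but not otherwise on $c,\mu,\nu$.

### 3.1 Smooth Densities

We call a measure *$(s,L)$-smooth*, for $s,L>0$, if it has a density with the following property. Whenever $1/h\in\mathbb N$, the density is within $Lh^s$ in $L^1$ of a function that is a polynomial of degree at most $\lfloor s\rfloor$ on each cube of the grid of side $h$. By Taylor's theorem, this includes $s$-Hölder densities. The densities may vanish or be unbounded.

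Let $\kappa_h$ be the kernel of the $L^2$-projection onto these piecewise polynomials. On $\mathcal Y$, the density of $\kappa_h(y,\cdot)$ is bounded by $Ch^{-D}$ and vanishes outside the grid cube containing $y$. The projection is thus bounded on $L^1$ uniformly in $h$, and it reproduces piecewise polynomials. This gives the first of the bounds
$$\|\nu\kappa_h-\nu\|\lesssim h^s,\qquad \mathbb E\,\|\hat\nu_n\kappa_h-\nu\kappa_h\|\lesssim(nh^D)^{-1/2}\tag{3.1}$$
for $(s,L)$-smooth $\nu$. The second holds for every $\nu$, by bounding the $L^1$-norm by the $L^2$-norm and computing the variance. The same statements hold on $\mathcal X$, with $d$ in place of $D$.

### 3.2 Optimal Transport under Hölder Costs

**Theorem 3.1 (Hölder costs).** *Let $0<\alpha\le2$ and $d>2\alpha$. Suppose that the functions $c_i(\cdot,y)$ have uniformly bounded $\alpha$-Hölder norms. Let $\nu$ be $(s,L)$-smooth, and let $\mu$ be either $(s,L)$-smooth or known. Then, for suitable pilots,*
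$$\mathbb E\,|\check T_n-T_c(\mu,\nu)|\lesssim n^{-\frac{s+\alpha D/d}{2s+D}}.$$

*Proof.* By HSM, Lemma A.4, $\mathcal F_c$ satisfies (E) with $k=d/\alpha$. Take $\tilde\nu=\hat\nu_n\kappa_h$ with $h\asymp n^{-1/(2s+D)}$, and take $\tilde\mu=\hat\mu_n\kappa_h$ or $\tilde\mu=\mu$. By (3.1), Theorem 2.1 applies with $\tau\asymp n^{-s/(2s+D)}$. ∎

For all $s>0$ and all $D$, this exponent is strictly larger than the exponent $\alpha/d$ of HSM, Theorem 3.11. The cost only has to be continuous in $y$.

Absolute continuity alone already gives a gain. For fixed densities, let $h\to0$ and $nh^D\to\infty$. Then $\tau\to0$, because continuous functions are dense in $L^1$, and so the error is $o(n^{-\alpha/d})$.

### 3.3 Optimal Transport under Non-Degenerate Costs

The gain in Theorem 3.1 fades as $D$ grows. It persists if the level sets of $y\mapsto\nabla_xc_i(x,y)$ have codimension $d$, in the following quantitative sense.

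**Assumption (ND).** Each $c_i$ extends to a continuous function $\mathbb R^d\times\mathcal Y\to[0,1]$ that is differentiable in $x$, with $\nabla_xc_i(\cdot,y)$ bounded by $1$ and $1$-Lipschitz. Moreover, there is $A>0$ such that
$$\operatorname{vol}\{y\in P:\ |\nabla_xc_i(x,y)-p|\le r\}\le A\,r^dh^{D-d}\tag{3.2}$$
for all $i$, $x\in[0,1]^d$, $p\in\mathbb R^d$, $r>0$ and all cubes $P\subseteq\mathcal Y$, where $h$ is the side of $P$.

After an affine normalization, (ND) holds for every $C^2$ cost whose mixed derivative $\nabla^2_{xy}c_i$ has rank $d$ everywhere (Lemma A.2). This is the usual non-degeneracy condition for OT between unequal dimensions (McCann and Pass, 2020).

**Theorem 3.2 (Smooth LCA).** *Assume (ND), and let the pairs $(X_t,Y_t)$ be i.i.d. Let $\nu$ be $(s,L)$-smooth. Let $\mu$ be either $(s,L)$-smooth, or known with a density bounded by a fixed constant. Under (E), there is an estimator with*
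$$\mathbb E\,|\bar T_n-T_c(\mu,\nu)|\lesssim\rho_k\big(n,n^{-s/(2s+d)}\big).$$
*Assumption (E) always holds here with $\mathcal F=\mathcal F_c$ and $k=d/2$. In particular, for $d>4$,*
$$\mathbb E\,|\bar T_n-T_c(\mu,\nu)|\lesssim n^{-\frac{s+2}{2s+d}}.$$

*Proof.* Use the smoothers $\kappa_h$ with $h=1/\lceil n^{1/(2s+d)}\rceil$. If $\mu$ is known, take $\kappa_{\mathcal X}(x,\cdot)=\mu$ instead. Lemma A.1 provides a price system for which the squared norms in (b) are $O(h^{-d})$. Since $h^{-d}\asymp nh^{2s}$, this and (3.1) show that (a) and (b) hold with $\tau=Ch^s$ for a large constant $C$. Theorem 2.2 gives the first bound. The functions $c_i(\cdot,y)$ are $1$-Lipschitz and $1$-semi-concave, so $k=d/2$ is admissible by HSM, Lemma A.3. ∎

The bandwidth is the one suited to dimension $d$. When $D>2s+d$, almost all grid cubes of $\mathcal Y$ contain no observation, so $\hat\nu_n\kappa_h$ is not even consistent in total variation. For $k>2$, Remark 2.3 with $O(\log^2n)$ dyadic choices of $(h,\tau)$ gives the same rate when only an upper bound on $s$ is known.

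**Example 3.3 (Manifolds).** Let $\mu$ have an $s$-Hölder density on a smooth closed $d$-dimensional manifold $M$. Choose smooth embeddings $g_1,\dots,g_I$ of a neighborhood of $[0,1]^d$ such that the sets $g_i((0,1)^d)$ cover $M$. Let $(\chi_i)$ be a subordinate smooth partition of unity.

Replace each observation $X_t$ by $(i,g_i^{-1}(X_t))$, where $i$ is drawn with probability $\chi_i(X_t)$. The new law has an $s$-Hölder density on $\mathcal X$. The OT cost for $c_i(x,y)=c(g_i(x),y)$ equals the original one, since couplings can be both projected and lifted. The same device applies to $\nu$, so Theorem 3.1 covers any pair of closed Riemannian manifolds.

If $M\subset\mathbb R^D$, $\mathcal Y=[0,1]^D$ and $c(x,y)=|x-y|^2$, then $\nabla^2_{xy}c_i=-2(Dg_i)^\top$ has rank $d$. Theorem 3.2 therefore proves (1.2). The same rate holds for $|x-y|^p$ with $p>1$ when $M$ is disjoint from $\mathcal Y$, because the Hessian of $|\cdot|^p$ is positive definite away from zero.

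**Example 3.4 (Regular potentials).** In Theorem 3.2, suppose that some maximizer in (2.1) has $\beta$-Hölder norm at most a given constant. Let $\mathcal F$ consist of the elements of $\mathcal F_c$ with this property. Then (E) holds with $k=d/\beta$ (Kolmogorov and Tikhomirov, 1961). The rate becomes $n^{-(s+\beta)/(2s+d)}$ for $d>2\beta$, and $n^{-1/2}$ for $d<2\beta$. For $\beta=s+2$, this is the rate of Manole et al. (2024), with the smaller of the two dimensions.

### 3.4 Lower Bounds

Let $\mathcal X=[0,1]^d$ and $\mathcal Y=[0,1]^D$, and define
$$\mathcal R_n(c,\mu)=\inf_{\hat T}\ \sup_{\nu\ (s,L)\text{-smooth}}\mathbb E\,|\hat T(Y_1,\dots,Y_n)-T_c(\mu,\nu)| .$$
The estimator may use $c$ and $\mu$, so an independent sample from $\mu$ would not help it.

**Proposition 3.5 (Lower bounds).** *In each case below and for all large $n$, there are a cost $c$ and a measure $\mu$ with density at most $2^d$ that have the stated properties. The constants in the assumptions on $c$ do not depend on $n$.*

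*(i) For $0<\alpha\le2$ and $d>2\alpha$: $c$ is as in Theorem 3.1, $\mu$ is uniform if $\alpha\le1$, and*
$$\mathcal R_n(c,\mu)\gtrsim n^{-\frac{s+\alpha D/d}{2s+D}}(\log n)^{-2}.$$

*(ii) For $d>4$: $c$ satisfies (ND), and*
$$\mathcal R_n(c,\mu)\gtrsim n^{-\frac{s+2}{2s+d}}(\log n)^{-2}.$$

*(iii) For $d>4$: $c$ satisfies (ND) apart from (3.2), $\mu$ is uniform, and*
$$\mathcal R_n(c,\mu)\gtrsim n^{-\frac{2s+2D/d}{2s+D}}(\log n)^{-4}.$$

The proof is in Appendix B. In (i), the ratio $k=d/\alpha$ can be any number above $2$, and $s/(2s+D)$ can be any number in $(0,1/2)$. Hence the bound of Theorem 2.1 is optimal up to $\log^2n$ for all $k>2$ and all $\tau=n^{-a}$ with $0<a<1/2$.

Part (ii) gives the same conclusion for the rate $n^{-(s+2)/(2s+d)}$ of Theorem 3.2 with known $\mu$. The exponent in (iii) tends to $2/d$ as $D\to\infty$. Without (3.2), therefore, the exponent of HSM cannot be improved uniformly in $D$, even if both densities are smooth.

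## 4 Discussion

The question of HSM has an answer in two parts. In the regime $k>2$, smoothness improves the LCA rate for every cost, by the factor $\tau^{1-2/k}$ down to the parametric rate. For general costs, $\tau$ is the error of density estimation in the larger dimension. For non-degenerate costs, it is the error in the smaller dimension.

Some points remain open. Our lower bounds hold over classes of costs, and the measure $\mu$ in Proposition 3.5(ii) is not smooth. We do not claim that (1.2) is optimal for the quadratic cost between two smooth densities; Example 3.4 shows that more regularity gives more. Both estimators use nets of potentials and are not computationally efficient as stated. Finally, Example 3.3 requires the manifold to be known.

## Appendix A: Prices for Non-Degenerate Costs

A potential $f$ may have kinks, and the minimizers of $c(\cdot,y)-f$ can then concentrate there. This would violate (b). We avoid it by taking a Legendre transform of $f$ as the price. The underlying regularization is classical (Minty, 1962; Lasry and Lions, 1986). McCann, Pass and Warren (2012) used Minty's coordinates to study optimal plans.

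**Lemma A.1.** *Under (ND), every $\mathcal F\subseteq\mathcal F_c$ has a price system, with $B$ depending only on $d$, with the following property. If $\kappa_{\mathcal Y}=\kappa_h$, and the measures $|\kappa_{\mathcal X}(x,\cdot)|$ have mass $O(1)$ and density $O(h^{-d})$, then the squared norms in (b) are $O(h^{-d})$.*

*Proof.* *Prices.* Let $Q=[0,1]^d$ and $\mathcal Z=\{1,\dots,I\}\times[-3,3]^d$, with $\lambda$ the uniform law. The function $a_{i,y}(x)=|x|^2-c_i(x,y)$ is $1$-strongly convex on $\mathbb R^d$. Its Legendre transform $a^*_{i,y}$ is differentiable, with $\nabla a_{i,y}^*=(\nabla a_{i,y})^{-1}$ and $a^*_{i,y}(z)\ge|z|^2/4$. It is jointly continuous in $(y,z)$, since the maximizer in its definition has norm at most $(|z|+1)/2$.

For $f\in\mathcal F$, define $u=U(f)$ by
$$u_i(z)=\max_{x\in Q}\big\{\langle z,x\rangle-|x|^2+f(i,x)\big\},\qquad z\in\mathbb R^d.$$
The map $U$ does not increase uniform distances. On $Q$, the function
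$$|x|^2-f(i,x)=\sup_y\{a_{i,y}(x)+f^c(y)\}$$
is $1$-strongly convex and $3$-Lipschitz in each coordinate. Hence the maximizer is unique and equals $\nabla u_i(z)$, and:

1. $u_i$ is convex, $|u_i(0)|\le1$, and $\nabla u_i$ is $1$-Lipschitz with values in $Q$;
2. $\partial_lu_i(z)=1$ if $z_l\ge3$, and $\partial_lu_i(z)=0$ if $z_l\le-3$.

Both properties are preserved by convex combinations, so they hold for all $u\in\mathcal U$. By property 2, $u$ is determined by its restriction to $\mathcal Z$, with which we identify it.

*Potentials and maps.* For $u\in\mathcal U$, put
$$\varphi_u(i,x)=|x|^2+\min_{z\in\mathbb R^d}\{u_i(z)-\langle z,x\rangle\},\qquad \psi_u(y)=\min_{i,\ z\in\mathbb R^d}\{a^*_{i,y}(z)-u_i(z)\}.$$
By property 2, clipping the coordinates of $z$ to $[-3,3]$ does not increase the first objective. That minimum is therefore attained in $[-3,3]^d$, and every minimizer satisfies
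$$\nabla u_i(z)=x.\tag{A.1}$$
The second minimum is attained because $u_i$ grows at most linearly. Every minimizer satisfies $\nabla a^*_{i,y}(z)=\nabla u_i(z)$, that is,
$$z=2x-\nabla_xc_i(x,y)\quad\text{with}\quad x=\nabla u_i(z)\in Q.\tag{A.2}$$
In particular, $z\in[-3,3]^d$.

Let $S_u(i,x)=(i,z)$ and $R_u(y)$ be the lexicographically least minimizers in $\mathcal Z$. They are jointly measurable in the mixture weights and the space variable, because the objectives are jointly continuous and $\mathcal Z$ is compact.

*Properties (P1)–(P3).* The uniform bounds follow from property 1 and the location of the minimizers. For every $z$,
$$\varphi_u(i,x)+\psi_u(y)\le|x|^2-\langle z,x\rangle+a^*_{i,y}(z).$$
At $z=\nabla a_{i,y}(x)$ the right side equals $c_i(x,y)$, which proves (P1). For $u=U(f)$ and $x\in Q$, we have
$$\langle z,x\rangle-|x|^2+f(i,x)\le u_i(z)\le a^*_{i,y}(z)-f^c(y),$$
which gives (P2). Inserting the minimizers for $u$ into the objectives for $v$ gives (P3).

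*The density bound.* Let $E=\{i\}\times\{z:|z-z_0|\le r\}$ and $x_0=\nabla u_i(z_0)\in Q$. By (A.1) and property 1, $S_u^{-1}(E)$ lies in the ball of radius $r$ about $(i,x_0)$. Its mass under $|\kappa_{\mathcal X}(x,\cdot)|$ is thus $O(r^dh^{-d})$.

Now suppose $R_u(y')=(i,z)\in E$. Then $x=\nabla u_i(z)$ satisfies $|x-x_0|\le r$, and (A.2) gives
$$|\nabla_xc_i(x_0,y')-(2x_0-z_0)|\le3|x-x_0|+|z-z_0|\le4r.$$
The measure $|\kappa_h(y,\cdot)|$ has density $O(h^{-D})$ and lives on one cube of side $h$. By (3.2), it gives $R_u^{-1}(E)$ mass $O(h^{-D}r^dh^{D-d})=O(r^dh^{-d})$.

These estimates hold for all balls, so both image measures have densities bounded by $O(h^{-d})$. Their total variation is $O(1)$, and the claim follows from $\|g\|_2^2\le\|g\|_\infty\|g\|_1$. ∎

**Lemma A.2.** *Suppose that each $c_i$ is $C^2$ near $[0,1]^d\times\mathcal Y$ and that $\nabla^2_{xy}c_i$ has rank $d$ on this set. Then $ac+b$ satisfies (ND) for some $a>0$ and $b\in\mathbb R$.*

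*Proof.* A smooth cutoff in $x$, followed by an affine normalization, gives the required extension.

By compactness, there is $\sigma>0$ such that, at each point, some $d$ columns of $\nabla^2_{xy}c_i$ form a matrix with least singular value at least $2\sigma$. By uniform continuity, there is $h_0>0$ such that these submatrices vary by at most $\sigma$ as $y$ ranges over a cube of side at most $h_0$.

Fix $x$ and a cube $P$ of side $h\le h_0$, and choose the columns at the center of $P$. If $y,y'\in P$ differ only in the corresponding coordinates, then
$$|\nabla_xc_i(x,y)-\nabla_xc_i(x,y')|\ge\sigma|y-y'|.$$
Each such $d$-dimensional slice of the set in (3.2) therefore has diameter at most $2r/\sigma$. Fubini's theorem bounds the volume by $(2r/\sigma)^dh^{D-d}$. Any larger cube splits into a bounded number of cubes of side at most $h_0$. ∎

## Appendix B: Proof of Proposition 3.5

We use two priors with matching moments, a method of Lepski, Nemirovski and Spokoiny (1999). Liang (2019) applied it to integral probability metrics between smooth densities.

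*Step 1: Priors.* Let $\ell=\lceil\log n\rceil\ge2$ and $\eta=1/\ell$. Give each node $a\in\{0,\eta,1,\dots,\ell\}$ a weight $v_a$ proportional to $\prod_{b\ne a}(a^2-b^2)^{-1}$, normalized by $v_0=1$. These are divided difference weights, so $\sum_av_aa^{2p}=0$ for $0\le p\le\ell$. Direct computation gives, for $1\le j\le\ell$,
$$v_\eta=-\prod_{l=1}^\ell\frac{l^2}{l^2-\eta^2}\le-1,\qquad |v_j|=\frac{2\eta^2}{j^2-\eta^2}\cdot\frac{(\ell!)^2}{(\ell-j)!\,(\ell+j)!}\le\frac{3\eta^2}{j^2}.$$
The positive and negative parts of $v$ have equal mass, which lies in $[1,3]$.

Let $\Pi_0$ and $\Pi_1$ be the laws of $\pm a/\ell$, with a fair sign, where $a$ follows the normalized positive and negative part, respectively. They live on $[-1,1]$ and have the same moments up to order $2\ell$. Moreover,
$$\int|t|\,d\Pi_0(t)\lesssim\ell^{-3}\log\ell,\qquad\int|t|\,d\Pi_1(t)\ge\ell^{-2}/3.\tag{B.1}$$

*Step 2: Indistinguishable samples.* Take $D'=D$ for (i), and take $D'=d$, $\alpha=2$ for (ii). Put
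$$q=\lceil n^{1/(d(2s+D'))}\rceil,\quad h=q^{-d},\quad\delta=q^{-D'},\quad N=h^{-D'}=\delta^{-d},\quad\tau=c_0h^s,$$
with a small constant $c_0\le1/2$. Then $n\tau^2\le N\asymp n^{D'/(2s+D')}$.

Split $\mathcal Y$ into $N$ cells by the grid of side $h$ in the first $D'$ coordinates. Fix $\omega\in C_c^\infty((0,1)^{D'})$ with $|\omega|\le1$, $\int\omega=0$ and $\int_{\{y_1<1/2\}}\omega>0$. Let $\omega_i$ be its translated and dilated copy on the $i$-th cell. For $\theta\in[-1,1]^N$, let $\nu_\theta$ have density $1+\tau\sum_i\theta_i\omega_i$. The perturbation has $s$-Hölder norm $O(c_0)$, so $\nu_\theta$ is $(s,L)$-smooth for small $c_0$.

For $b\in\{0,1\}$, let $\mathbb P_b$ be the law of the sample when the $\theta_i$ are i.i.d. from $\Pi_b$. The cell labels of the observations are uniform for every $\theta$. Given the labels, different cells are independent. In a cell with $n_i$ observations, their joint density relative to the uniform law is $\int\prod_t(1+\tau\theta_i\omega_i(y_t))\,d\Pi_b(\theta_i)$.

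Products of the $\omega_i(y_t)$ over different index sets are orthogonal. The squared $L^2$-distance of the two densities is therefore at most $4\sum_{l>2\ell}\binom{n_i}l\tau^{2l}$. Since $\mathbb E\binom{n_i}l\le(n/N)^l/l!$, summing over the cells and using Jensen's inequality gives
$$\|\mathbb P_0-\mathbb P_1\|\le2N\Big(\sum_{l>2\ell}\frac1{l!}\Big)^{1/2}\longrightarrow0.\tag{B.2}$$

*Step 3: Costs.* Split $\mathcal X$ into $N$ cubes $Q_i$ of side $\delta$. Let $\Psi_0$ map the $i$-th cell of $\mathcal Y$ onto $Q_i$ by keeping the first $d$ coordinates, then translating and dilating. If $D'=d$, number the cubes so that $\Psi_0$ is the coordinate projection. The measure $(\Psi_0)_\#\nu_\theta$ has density $1+\tau\sum_i\theta_i\bar\omega_i$. Here $\bar\omega\ne0$ is obtained from $\omega$ by integrating out the last $D'-d$ coordinates, and $\bar\omega_i$ is its copy on $Q_i$.

If $\alpha\le1$, let $\Gamma$ be the identity on $\mathcal X$. If $\alpha>1$, let $\Gamma$ shrink each cube of the grid of side $\delta/2$ about its center by the factor $1/2$. Let $\mu$ be the image of the uniform law under $\Gamma$, and put $\bar\theta=N^{-1}\sum_i|\theta_i|$. We claim that the OT cost for $|x-x'|^\alpha$ between $\mu$ and $(\Gamma\circ\Psi_0)_\#\nu_\theta$ is of exact order
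$$\delta^\alpha\tau\bar\theta.\tag{B.3}$$

For the upper bound, both measures give $Q_i$ mass $1/N$. It suffices to move mass at most $\tau|\theta_i|/N$ within $Q_i$.

For the lower bound with $\alpha\le1$, test against $\delta^\alpha\sum_i\operatorname{sgn}(\theta_i)\bar\omega_i$. This function has bounded $\alpha$-Hölder seminorm, and its two integrals differ by $\delta^\alpha\tau\bar\theta\int\bar\omega^2$.

For the lower bound with $\alpha>1$, halve $Q_i$ along the first coordinate. On each half, the two masses differ by a fixed multiple of $\tau|\theta_i|/N$. So mass of order $\tau\bar\theta$ must pass between different shrunken cubes, which are at least $\delta/4$ apart. This proves (B.3).

By the theorems of Lusin and Tietze, there is a continuous $\Psi\colon\mathcal Y\to\mathcal X$ that equals $\Gamma\circ\Psi_0$ outside a set of volume at most $1/n$. Put
$$c(x,y)=|x-\Psi(y)|^\alpha.$$
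Then $T_c(\mu,\nu_\theta)$ differs from the cost in (B.3) by $O(1/n)$. The $\alpha$-Hölder norm of $c(\cdot,y)$ is bounded independently of $y$ and $n$.

For (ii), we choose $\Psi$ explicitly. In each coordinate, $\Gamma$ is increasing, with slope $1/2$ and upward jumps. Replace the jumps by steep linear pieces. Then $|\Psi(y)-\Psi(y')|$ is at least half the distance between the projections of $y$ and $y'$ to the first $d$ coordinates. As $\nabla_xc=2(x-\Psi(y))$, condition (3.2) holds with $A$ independent of $n$.

*Step 4: Conclusion.* By (B.1) and Markov's inequality, $\bar\theta\le\ell^{-5/2}$ with probability tending to one under the first prior. By Chebyshev's inequality, $\bar\theta\ge\ell^{-2}/4$ with probability tending to one under the second. Also,
$$\delta^\alpha\tau\asymp n^{-(s+\alpha D'/d)/(2s+D')}\ge n^{-1/2},$$
so the error $O(1/n)$ is negligible. On these events, the values of $T_c(\mu,\nu_\theta)$ under the two priors are thus separated by a gap of order $\delta^\alpha\tau\ell^{-2}$.

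Thresholding an estimator in the middle of the gap gives a test of $\mathbb P_0$ against $\mathbb P_1$. By (B.2), its two error probabilities sum to $1-o(1)$. Hence $\mathcal R_n(c,\mu)\gtrsim\delta^\alpha\tau\ell^{-2}$, which is the bound in (i) and (ii).

For (iii), take the construction with $\alpha=1$ and $D'=D$. There $\mu$ is uniform and $\mathcal R_n(c,\mu)\ge2\sigma$ for some $\sigma\asymp n^{-(s+D/d)/(2s+D)}\ell^{-2}$. The cost $c'=\sigma\sqrt{c^2+\sigma^2}$ is smooth in $x$, with Hessian of norm at most $1$, and $|c'-\sigma c|\le\sigma^2$. Therefore
$$\mathcal R_n(c',\mu)\ge\sigma\,\mathcal R_n(c,\mu)-\sigma^2\ge\sigma^2.$$

Finally, multiply each cost by a fixed small constant and by a fixed smooth cutoff in $x$ that equals one near $\mathcal X$. This gives the required normalizations and changes the risks only by a constant factor. ∎
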